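# Jacobian-Free Methods for Compositional Minimax Optimization: The Exact Accuracy Floor and an Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for the compositional minimax problem $\min_x\max_y f(g(x),y)$, such as NSTORM, maintain an estimate of the Jacobian of $g$. This paper determines how close to stationarity one can get when $g:\mathbb R^d\to\mathbb R^d$ can only be evaluated and the sample budget may not grow with $d$. Suppose that $g$ is $C_g$-Lipschitz, that $g+\rho\,\mathrm{id}$ is monotone with $\rho\le C_g/2$, and that the outer gradient is bounded by $C_f$. Then the best gradient norm that can be guaranteed is exactly $2C_f\sqrt{\rho(C_g-\rho)}$. A single-loop method, JF-NSTORM, gets arbitrarily close to this floor, also under the Polyak–Łojasiewicz (PL) condition. Going below it takes $\Omega(d)$ evaluations, even without noise. In particular, monotone inner maps need no Jacobian. When the inner samples are cocoercive, a second method, PROX-JF, finds an $\epsilon$-stationary point with $O(\kappa^{3/2}/\epsilon^3)$ samples for small $\epsilon$. This matches the known lower bound for non-compositional problems, although the gradient of the objective need not be Lipschitz.

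## 1 Introduction

Deep AUC maximization, robust policy evaluation and risk-averse portfolio selection all lead to problems of the form
$$\min_{x\in\mathbb R^d}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^{d'}}f(g(x),y),\tag{1}$$
where $g(x)=\mathbb E_\xi\, g(x;\xi)$, $f(u,y)=\mathbb E_\zeta f(u,y;\zeta)$, and $f$ is strongly concave in $y$ with condition number $\kappa$. With $h(u)=\max_yf(u,y)$, the chain rule gives $\nabla\Phi(x)=\nabla g(x)^\top\nabla h(g(x))$. The convergence theory for (1) therefore assumes access to the transposed Jacobian.

The NSTORM method of Liu et al. [1] stores a projected estimate of the whole matrix $\nabla g(x)$, and this estimate is central to its $O(\kappa^3/\epsilon^3)$ bound. The deep AUC experiments in [1], however, follow [3] and replace the Jacobian by the identity. When $g$ is a simulator, the Jacobian is not available at all. Finite differences give $\nabla g(x)v$ from two evaluations, but they need $d+1$ evaluations for $\nabla g(x)^\top v$. This raises the following question.

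> If $g:\mathbb R^d\to\mathbb R^d$ can only be evaluated, how small can $\|\nabla\Phi\|$ be made with a number of samples independent of $d$?

In this paper, we answer it in terms of a *monotonicity defect*, that is, a number $\rho\ge0$ such that
$$\langle g(x)-g(x'),x-x'\rangle\ge-\rho\|x-x'\|^2\quad\text{for all }x,x'.\tag{2}$$
Every $C_g$-Lipschitz map satisfies (2) with some $\rho\le C_g$. If $\|\nabla h\|\le C_f$ on the range of $g$, the answer is
$$b=\begin{cases}2C_f\sqrt{\rho(C_g-\rho)},&\rho\le C_g/2,\\ C_fC_g,&\rho\ge C_g/2.\end{cases}\tag{3}$$
Theorem 1 reaches $b+\epsilon$ with a dimension-free polynomial number of samples. Theorem 2 shows that $b$ cannot be lowered, including its constant. Thus the floor vanishes exactly at $\rho=0$, and from $\rho=C_g/2$ on no method improves on the trivial bound. For cocoercive samples, Theorem 3 attains the optimal sample complexity $O(\kappa^{3/2}/\epsilon^3)$ without Jacobians and without any Lipschitz constant for $\nabla g$.

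## 2 Related Work

**Compositional minimax problem:** SCGDA [2] and PDSCA [3] use $O(\epsilon^{-4})$ samples, and NSTORM [1] lowers the exponent to $3$. Later work improved the dependence on $\kappa$ [4, 5] and treated merely concave problems [4, 6]. The best bound we know is that of Zhang and Gao [5], who reach primal and dual gradient tolerances $(\epsilon,\epsilon/\sqrt\kappa)$ in $O(\kappa^{3/2}/\epsilon^3)$ iterations. All of these results use sampled Jacobians and a Lipschitz $\nabla g$. Without composition, the rate $\kappa^{3/2}/\epsilon^3$ is attained for Moreau-envelope stationarity in [7], and it is a lower bound for zero-respecting algorithms [8, 9].

**Optimization without Jacobians:** Zeroth-order minimax methods have complexities that grow with the dimension [10]. Substituting the identity for a Jacobian is a common heuristic. In meta-learning, its guarantees carry an error floor [11]. For implicit networks, it gives descent under contraction and conditioning assumptions [12]. For certain gradient maps, it is mirror descent [13]. We assume no contraction, invertibility or symmetry.

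The closest precedent for our question is linear. Brown and Walker [14] showed that GMRES, which never applies $A^\top$, finds least-squares solutions for all data exactly when $\ker A=\ker A^\top$. Boullé et al. [15] study the recovery of a linear operator without its adjoint. We know of no earlier version of (3), and of no dimension-free Jacobian-free guarantee for a general nonconvex function of a monotone map.

## 3 The Proposed Method

### 3.1 Design Challenge

Dividing $f$ by its smoothness constant and rescaling $x$, we assume from now on that this constant and $C_g$ both equal $1$. Put $c=\max\{1-2\rho,0\}$, so that $b=C_f\sqrt{1-c^2}$.

Write $J=\nabla g(x)$ and $v=\nabla h(g(x))$. We must make $J^\top v$ small, but we can observe neither its direction nor its length. The identity substitution moves along $-v$, and this can fail for monotone $g$. As a toy example, let $g$ be the rotation of the plane by a right angle and let $h(u)=\sqrt{1+\|u\|^2}$. Then $v\perp x$, so $\Phi$ never decreases.

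One forward product repairs this. For $p=c(1+c)v-cJv$, Lemma 2 shows that
$$\|J^\top v\|^2+c^2\|Jv\|^2\le(1-c^2)\|v\|^2+2\langle v,Jp\rangle.\tag{4}$$
Here $\langle v,Jp\rangle$ is the rate at which $\Phi$ decreases along $-p$. Since $\Phi$ is bounded below, the long-run average of this rate is at most zero. What remains on the right is at most $b^2$. For $c=1$ and $h(u)=\frac12\|u\|^2$, the vector $p$ is a linearized extragradient direction [16].

### 3.2 Jacobian-Free NSTORM (JF-NSTORM)

We keep the STORM estimators [17] that NSTORM uses for $g$ and $\nabla f$, and discard its Jacobian estimator:
$$\begin{aligned}u_{t+1}&=g(x_{t+1};\xi_{t+1})+(1-\beta)\big(u_t-g(x_t;\xi_{t+1})\big),\\ (v_{t+1},w_{t+1})&=\nabla f(u_{t+1},y_{t+1};\zeta_{t+1})+(1-\beta)\big((v_t,w_t)-\nabla f(u_t,y_t;\zeta_{t+1})\big).\end{aligned}\tag{5}$$
Let $\bar v_t$ be the projection of $v_t$ onto the ball of radius $C_f$. The direction uses one more inner sample:
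$$p_t=c(1+c)\bar v_t-\frac ca\big(g(x_t+a\bar v_t;\xi'_t)-g(x_t;\xi'_t)\big).\tag{6}$$
All samples are independent.

**Algorithm 1 (JF-NSTORM).** Input: $x_1,y_1,a,\eta,\beta,T$.

1. Let $u_1$ be the average of $\lceil1/\beta\rceil$ samples $g(x_1;\xi)$. Let $(v_1,w_1)$ be the average of as many samples $\nabla f(u_1,y_1;\zeta)$.
2. For $t=1,\dots,T$, set $x_{t+1}=x_t-ap_t$ and $y_{t+1}=y_t+\eta w_t$, and apply (5).
3. Output $\hat x=x_t$ for a uniformly random $t\le T$.

### 3.3 Convergence Analysis of JF-NSTORM

Write $V(x,x')=\mathbb E_\xi\|g(x;\xi)-g(x';\xi)\|^2$. Matrix norms are operator norms. Apart from (2), the assumptions below are unconstrained, mean-square versions of those in [1].

**Assumption 1** (Smoothness). The map $g$ is continuously differentiable and $V(x,x')\le\|x-x'\|^2$. Also, $\mathbb E\|\nabla f(z;\zeta)-\nabla f(z';\zeta)\|^2\le\|z-z'\|^2$ for all $z,z'$.

**Assumption 2** (Bounded Variance). The samples $g(x;\xi)$ and $\nabla f(z;\zeta)$ are unbiased, with variance at most $\sigma^2$.

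**Assumption 3** (Strong Concavity). Each $f(u,\cdot)$ is $(1/\kappa)$-strongly concave, where $\kappa\ge1$.

**Assumption 4** (Bounded Gradient and Defect). We have $\|\nabla h(g(x))\|\le C_f$ for all $x$, the Jacobian $\nabla g$ is $L_g$-Lipschitz, and (2) holds.

Throughout, $\Delta>0$ is a finite upper bound on $[\Phi(x_1)-\inf\Phi]+[\Phi(x_1)-f(g(x_1),y_1)]$. The second bracket vanishes under the initialization of [1].

**Theorem 1.** *Let Assumptions 1–4 hold, let $0<\epsilon\le C_f$, and put $\theta=\epsilon/(4(b+\epsilon))$. For a small absolute constant $c_0$, set*
$$\beta=c_0\min\Big\{1,\frac{\epsilon^2}{\kappa^2\sigma^2}\Big\},\qquad a=c_0\min\Big\{\frac{\theta\sqrt\beta}{\kappa^2},\frac{\epsilon\sqrt\beta}{\kappa C_f},\frac{\epsilon^2}{\theta(L_gC_f^3+\kappa C_f^2)}\Big\},$$
*$\eta=800\kappa^2a/\theta$ and $T=\lceil64\theta\Delta/(a\epsilon^2)\rceil$. Then Algorithm 1 satisfies*
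$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le(b+\epsilon)^2.$$

**Remark 1.** For fixed $\Delta,\sigma,C_f,L_g$, the number of samples is
$$O\Big(\frac{\kappa^3}{\epsilon^3}+\frac{\kappa^2}{\epsilon^3(b+\epsilon)}\Big)$$
in every dimension. The method stores only a constant number of vectors.

**Remark 2.** The proof is unchanged if Assumption 3 is replaced by the PL condition: maximizers exist and $\|\nabla_yf(u,y)\|^2\ge\frac2\kappa(h(u)-f(u,y))$.

**Theorem 2.** *Fix $\rho,C_f,L_g,\Delta>0$, $\kappa\ge1$ and $d\ge2n+5$. Consider any randomized algorithm that knows $f$ and makes at most $n$ exact evaluations of $g$. There is a noiseless instance satisfying Assumptions 1–4, with initial gap at most $\Delta$, on which its output satisfies*
$$\mathbb E\|\nabla\Phi(\hat x)\|\ge b\Big(1-\frac{b^4}{(C_fL_g\Delta)^2}\Big).$$
*The same holds if products $\nabla g(x)v$ are allowed, each counted as two evaluations.*

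**Remark 3.** Let an algorithm's budget depend on every parameter except $d$. Theorem 1 holds for all $L_g$ and $\Delta$, and the bound in Theorem 2 tends to $b$ as $L_g\Delta\to\infty$. So $b$ is exactly the infimum of the accuracies that can be guaranteed for given $(C_f,C_g,\rho)$. The hard instance has a nonsymmetric Jacobian, so the lower bound does not apply to the subclass of gradient maps.

## 4 Proximal Jacobian-Free Method (PROX-JF)

### 4.1 Learning Procedure of PROX-JF

At $\rho=0$, Theorem 1 needs order $\epsilon^{-4}$ samples. The optimal rate becomes attainable when Assumption 4 is replaced by the following condition.

**Assumption 5** (Cocoercive Samples). $V(x,x')\le\langle g(x)-g(x'),x-x'\rangle$ for all $x,x'$.

After rescaling $x$, this covers $g(x;\xi)=x-P(x;\xi)$ for every mean-square nonexpansive $P$. One example is the gradient step of [1], when the sample losses are smooth and the step is at most the inverse of their smoothness constant. It also covers saturating maps such as the softmax. The Jacobian may be singular and nonsymmetric.

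Define the *plain variant* of Algorithm 1 by $p_t=v_t$, with output $x_t+s(x_{t+1}-x_t)$ for uniformly random $t\le T$ and $s\in[0,1]$. The random interpolation is borrowed from nonsmooth optimization [18, 19]. By Lemma 4, the plain variant alone needs $O(\kappa^3/\epsilon^3)$ samples.

To improve the dependence on $\kappa$, we first take proximal steps, as in [20]. Since $\Phi$ need not be weakly convex, the proximal term acts on $u$ rather than on $x$. Given $(x_k,u_k,y_k)$, we seek $(u,y,r)$ that nearly annihilates
$$R_1=\nabla_uf(u,y)+3(u-u_k)-r,\qquad R_2=\nabla_yf(u,y),\qquad R_3=u-g(x_k-\kappa r).\tag{7}$$
The step $\kappa r$ is deliberately long. If it gains little, cocoercivity implies that a short run of the plain variant also gains little, and such a run must pass through nearly stationary points.

We write (7) as a strongly monotone equation $F(\omega)=0$, where
$$\omega=\Big(u,\frac y{\sqrt\kappa},\frac r{\sqrt\kappa}\Big),\qquad F(\omega)=\Big(R_1,\,-\sqrt\kappa R_2,\,\sqrt\kappa R_3-\frac{R_1}{16\sqrt\kappa}\Big).$$
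The method keeps estimates $\hat g_k$ of $g(x_k)$ and $(v_k,w_k)$ of $\nabla f(u_k,y_k)$. A sample $\tilde F(\omega;\xi,\zeta)$ is obtained from $F$ by the substitutions
$$g(x)\to\hat g_k+g(x;\xi)-g(x_k;\xi),\qquad\nabla f(u,y)\to(v_k,w_k)+\nabla f(u,y;\zeta)-\nabla f(u_k,y_k;\zeta).$$

The equation is solved by SARAH [21], in its form for cocoercive operators [22]. Fix a small $\delta>0$ and put $\lambda=\delta/\kappa^2$. A *round* starting at $\omega_0$ lets $G_0$ be the average of $\lceil1/\lambda\rceil$ samples of $\tilde F$ at $\omega_0$. It then performs $H=\lceil32\lambda^{-1}\ln(1/\delta)\rceil$ steps
$$\omega_{j+1}=\omega_j-\lambda G_j,\qquad G_{j+1}=G_j+\tilde F(\omega_{j+1};\xi,\zeta)-\tilde F(\omega_j;\xi,\zeta),$$
each with a fresh pair $(\xi,\zeta)$, and returns $\omega_H$.

**Algorithm 2 (PROX-JF).** Input: $x_1,y_1,\epsilon$ and constants $\delta,\tau_0$. Put $K=\lceil\Delta/(\delta\epsilon^2)\rceil$, $\alpha=\min\{1,\sqrt\kappa\,\epsilon/\sigma\}$ and $B=\lceil\kappa^2/(\delta\alpha)\rceil$.

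1. Initialize $\hat g_1=u_1$ and $(v_1,w_1)$ as in Algorithm 1, using $\lceil B/\alpha\rceil$ samples each.
2. For $k=1,\dots,K$:
   - Starting from $(u,y,r)=(u_k,y_k,v_k)$, run $\lceil\log_2(\kappa^4/\delta)\rceil$ consecutive rounds. Call the result $(u_{k+1},y_{k+1},r_k)$.
   - Set $x_{k+1}=x_k-\kappa r_k$.
   - Update $\hat g_k$ by the first recursion in (5) and $(v_k,w_k)$ by the second, with momentum parameter $\alpha$ and fresh batches of size $B$.
3. Draw $k\le K$ uniformly. Run the plain variant from $(x_k,y_k)$ with $\eta=\sqrt\delta\min\{1,\epsilon/(\kappa\sigma)\}$, $\beta=40\eta^2$, $a=\eta/(800\kappa^2)$ and $T=\lceil\tau_0/a\rceil$. Return its output $\hat x$.

### 4.2 Convergence Analysis of PROX-JF

**Theorem 3.** *There are absolute constants $\delta,\tau_0>0$ such that, under Assumptions 1–3 and 5, Algorithm 2 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. The number of sampled inner values and outer gradients is*
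$$O\bigg(\Big(1+\frac\Delta{\epsilon^2}\Big)\Big(\frac{\kappa^{3/2}\sigma}\epsilon+\kappa^2\log(2\kappa)\Big)+\frac{\kappa^2\sigma^2}{\epsilon^2}+\frac{\kappa^3\sigma}\epsilon\bigg).$$

**Remark 4.** For fixed $\Delta,\sigma$ and $\epsilon\le\kappa^{-3/4}$, the bound is $O(\kappa^{3/2}/\epsilon^3)$. The map $g=\mathrm{id}$ satisfies Assumption 5. For this map, [8, Theorem 5.1] shows that zero-respecting algorithms need $\Omega(\kappa^{3/2}\Delta\sigma/\epsilon^3)$ samples when $\kappa\ge8$ and $\epsilon$ is small enough, with $\Delta$ the primal gap. Both exponents are optimal in this sense.

**Remark 5.** Theorem 3 involves neither $C_f$ nor $L_g$. It bounds the actual gradient at the output, although no modulus of continuity of $\nabla\Phi$ is assumed. The guarantees of [1–6] do not apply to this class, even when Jacobians are supplied.

## 5 Conclusion

With values of the inner map alone, the best dimension-free accuracy for compositional minimax optimization is given by (3). It is zero for monotone inner maps, and for cocoercive samples the optimal sample complexity is attainable too. The results are theoretical, and we ran no experiments. We have not determined whether the $\epsilon^{-4}$ rate of Theorem 1 is optimal for monotone maps that violate Assumption 5.

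## A Useful Lemmas

We write $g_t=g(x_t)$. By Assumptions 1–2 and induction, all iterates have finite second moments. The first lemma collects known facts.

**Lemma 1** ([23, 24]). *Let Assumption 1 hold, together with Assumption 3 or the PL condition. Then $\nabla h(u)=\nabla_uf(u,y^*)$ for every maximizer $y^*$, the gradient $\nabla h$ is $2\kappa$-Lipschitz, and*
$$\|\nabla h(u)-\nabla_uf(u,y)\|\le\kappa\|\nabla_yf(u,y)\|.$$
*Under Assumption 3, the maximizer $y^*(u)$ is unique and*
$$\tfrac1{2\kappa}\|y-y^*(u)\|^2\le h(u)-f(u,y)\le\tfrac\kappa2\|\nabla_yf(u,y)\|^2.$$

**Lemma 2.** *Let $\|J\|\le1$ and $\langle z,Jz\rangle\ge-\rho\|z\|^2$ for all $z$. For any $v$, put $p=c(1+c)v-cJv$ and $S=(1-c^2)\|v\|^2+2\langle v,Jp\rangle$. Then (4) holds. In particular, $\|J^\top v\|^2\le S$ and $\|Jp\|^2\le9S$.*

*Proof.* For any vector $s$, put $z=(1+c)v-s$ and $z'=cs+(1-c^2)v$. The hypotheses give
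$$0\le2c\big(\langle z,Jz\rangle+\rho\|z\|^2\big)+\big(\|z'\|^2+\|s\|^2-2\langle z',Js\rangle\big).$$
Expand using $2c\rho=c(1-c)$. The terms in $\langle s,Js\rangle$ and in $\langle v,s\rangle$ cancel, and the right side equals
$$(1+c)\Big[\|s\|^2-2\langle J^\top v+cJv,s\rangle+(1-c^2)\|v\|^2+2c(1+c)\langle v,Jv\rangle\Big].$$
The choice $s=J^\top v+cJv$ yields
$$\|J^\top v+cJv\|^2\le(1-c^2)\|v\|^2+2c(1+c)\langle v,Jv\rangle.$$
Since $\langle J^\top v,Jv\rangle=\langle v,J^2v\rangle$, this is (4). Finally, $\|Jp\|\le3c\|Jv\|\le3\sqrt S$. ∎

We use the potential $\Psi(u,y)=2h(u)-f(u,y)$, of the type used in [25], and put $\Psi_t=\Psi(g_t,y_t)\ge\Phi(x_t)$. Define
$$\mathcal E_t=\|u_t-g_t\|^2+\|(v_t,w_t)-\nabla f(u_t,y_t)\|^2,\qquad m_t=\kappa\sqrt{\|w_t\|^2+\mathcal E_t}.$$

**Lemma 3.** *Let Assumptions 1–3 hold and let $40\eta^2\le\beta\le1/8$. For Algorithm 1 and for its plain variant,*
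$$\|\nabla h(g_t)-v_t\|\le4m_t,\qquad\|\nabla_u\Psi(g_t,y_t)-\nabla h(g_t)\|\le2m_t.\tag{8}$$
*Moreover, with $V_t=V(x_{t+1},x_t)$, every $n\le T$ satisfies*
$$\mathbb E\Psi_{n+1}-\Psi_1\le\sum_{t=1}^n\mathbb E\Big[\langle\nabla_u\Psi(g_t,y_t),g_{t+1}-g_t\rangle+\Big(\frac{5\kappa}2+\frac{30\eta}\beta\Big)V_t-\frac{\eta m_t^2}{4\kappa^2}\Big]+40\eta\beta\sigma^2n.\tag{9}$$

*Proof.* We have $\|(v_t,w_t)-\nabla f(g_t,y_t)\|\le\sqrt{2\mathcal E_t}$. Hence $\kappa\|\nabla_yf(g_t,y_t)\|\le\sqrt3\,m_t$, and Lemma 1 gives (8).

Condition on everything before $(\xi_{t+1},\zeta_{t+1})$. The error $u_{t+1}-g_{t+1}$ is $(1-\beta)(u_t-g_t)$ plus two centered terms. One is $\beta(g(x_t;\xi_{t+1})-g_t)$, and the other is the centered sample increment. Also, $u_{t+1}-u_t$ is the sample increment plus $\beta(g(x_t;\xi_{t+1})-u_t)$. Therefore
$$\begin{aligned}\mathbb E\|u_{t+1}-g_{t+1}\|^2&\le(1-\beta)\|u_t-g_t\|^2+2\beta^2\sigma^2+2V_t,\\ \mathbb E\|u_{t+1}-u_t\|^2&\le2V_t+2\beta^2(\sigma^2+\mathcal E_t).\end{aligned}$$
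The outer estimator obeys the same error recursion, with $V_t$ replaced by $\mathbb E\|u_{t+1}-u_t\|^2+\eta^2\|w_t\|^2$. Adding the two recursions and using $4\beta^2\le\beta/2$ gives
$$\mathbb E\mathcal E_{t+1}\le(1-\beta/2)\mathcal E_t+8\beta^2\sigma^2+6V_t+2\eta^2\|w_t\|^2.$$
Since $\mathbb E\mathcal E_1\le2\beta\sigma^2$, unrolling yields
$$\sum_{t\le n}\mathbb E\mathcal E_t\le16\beta\sigma^2n+\frac2\beta\sum_{t\le n}\mathbb E\big[6V_t+2\eta^2\|w_t\|^2\big].\tag{10}$$

Smoothness of $h$ and $f$, together with $\|g_{t+1}-g_t\|^2\le V_t$, gives
$$\Psi_{t+1}-\Psi_t\le\langle\nabla_u\Psi(g_t,y_t),g_{t+1}-g_t\rangle+\tfrac{5\kappa}2V_t-\eta\langle\nabla_yf(g_t,y_t),w_t\rangle+\tfrac{\eta^2}2\|w_t\|^2.$$
The last two terms are at most $-\frac\eta2\|w_t\|^2+2\eta\mathcal E_t$. Write $2\eta\mathcal E_t=\frac{5\eta}2\mathcal E_t-\frac\eta2\mathcal E_t$, sum over $t$, and apply (10) to the first part. Since $10\eta^3/\beta\le\eta/4$, we obtain (9). ∎

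## B Proof of Theorem 1

For small $c_0$, the parameters satisfy $40\eta^2\le\beta\le1/8$. They also satisfy $L_gaC_f\le1$, because $\epsilon^2/\theta\le8C_f^2$.

Let $J=\nabla g(x_t)$, which meets the hypotheses of Lemma 2. Let $\bar p_t$ and $S_t$ be the quantities of that lemma for $v=\bar v_t$. Projection does not increase the distance to $\nabla h(g_t)$, so (8) gives
$$\|\nabla h(g_t)-\bar v_t\|\le4m_t,\qquad\|\nabla_u\Psi(g_t,y_t)-\bar v_t\|\le6m_t.$$

Let $\mathbb E'$ denote expectation over $\xi'_t$. Assumptions 1 and 4 give $\mathbb E'\|p_t\|^2\le9C_f^2$ and $\|\mathbb E'p_t-\bar p_t\|\le L_gaC_f^2/2$. With Taylor's theorem for $g$, it follows that
$$\mathbb E'V_t\le9a^2C_f^2,\qquad\|\mathbb E'g_{t+1}-g_t+aJ\bar p_t\|\le5L_ga^2C_f^2.$$
By Lemma 2, $\langle\bar v_t,J\bar p_t\rangle\ge(S_t-b^2)/2$ and $\|J\bar p_t\|\le3\sqrt{S_t}$. Hence
$$\begin{aligned}\mathbb E'\langle\nabla_u\Psi(g_t,y_t),g_{t+1}-g_t\rangle&\le-\tfrac a2(S_t-b^2)+18am_t\sqrt{S_t}+5L_ga^2C_f^2(C_f+6m_t)\\&\le-\tfrac a2\big((1-\theta)S_t-b^2\big)+\tfrac{177a}\theta m_t^2+20L_ga^2C_f^3.\end{aligned}$$
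The second step uses $18m_t\sqrt{S_t}\le\theta S_t/2+162m_t^2/\theta$ and $30m_tL_gaC_f^2\le15m_t^2+15L_gaC_f^3$.

Next, $\|\nabla\Phi(x_t)\|\le\sqrt{S_t}+4m_t$, so
$$(1-\theta)^2\|\nabla\Phi(x_t)\|^2\le(1-\theta)S_t+16m_t^2/\theta.$$
Insert these bounds into (9), where $\eta/(4\kappa^2)=200a/\theta$. Since $\Psi_1-\mathbb E\Psi_{T+1}\le\Delta$, we get
$$(1-\theta)^2\,\mathbb E\|\nabla\Phi(\hat x)\|^2\le b^2+\frac{2\Delta}{aT}+a\big(40L_gC_f^3+45\kappa C_f^2\big)+\frac{800\kappa^2}\theta\Big(\frac{540a^2C_f^2}\beta+80\beta\sigma^2\Big).$$
The term $2\Delta/(aT)$ is at most $\epsilon^2/(32\theta)$. Each later term is at most an absolute multiple of $c_0\epsilon^2/\theta$. For small $c_0$, the right side is therefore at most
$$b^2+\frac{\epsilon^2}{8\theta}=b^2+\frac{\epsilon(b+\epsilon)}2\le\Big(b+\frac{3\epsilon}4\Big)^2=(1-\theta)^2(b+\epsilon)^2.$$
This proves the theorem. Assumption 3 entered only through the first part of Lemma 1, which proves Remark 2. ∎

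## C Proof of Theorem 2

Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $\ell=b/(C_fL_g)$ and $R=\Delta/b$. Draw $z^*$ uniformly from the sphere of radius $R$ in $\mathbb R^{d-1}$. Define
$$\varphi(z)=\sqrt{\ell^2+\|z-z^*\|^2},\qquad g(s,z)=\big(\sqrt{1-c^2}\,\varphi(z),\,cz\big),\qquad f(u,y)=C_fu^{(1)}-\frac{\|y\|^2}{2\kappa},$$
where $u^{(1)}$ is the first coordinate of $u$. Start at $x_1=0$ and $y_1=0$.

*The instance is admissible.* Since $\varphi$ is $1$-Lipschitz, so is $g$. Since $\|\nabla^2\varphi\|\le1/\ell$, the Jacobian is $L_g$-Lipschitz. Put $\rho'=(1-c)/2\le\rho$, so that $1-c^2=4\rho'(1-\rho')$ and $c+\rho'=1-\rho'$. For two points $x,x'$, let $A_1=|s-s'|$ and $A_2=\|z-z'\|$. Then
$$\langle g(x)-g(x'),x-x'\rangle+\rho'\|x-x'\|^2\ge\big(\sqrt{\rho'}A_1-\sqrt{1-\rho'}A_2\big)^2\ge0,$$
which gives (2). The assumptions on $f$ are immediate. Finally, $\Phi=b\varphi$, so the initial gap is at most $bR=\Delta$.

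*The minimizer stays hidden.* Fix the algorithm's random seed. As $\|z^*\|$ is known, the value $g(s,z)$ is determined by $\langle z,z^*\rangle$. A Jacobian–vector product is determined by two such inner products.

Apply Gram–Schmidt to the at most $n$ queried vectors and the output $\hat z$, padding if necessary. This gives orthonormal vectors $e_1,\dots,e_{n+1}$, where each $e_j$ is a function of $\langle e_i,z^*\rangle$ for $i<j$. Given these earlier inner products, the remaining component of $z^*$ is uniform on a sphere in the orthogonal complement. By induction, the $n+1$ inner products have the same law as $n+1$ fixed coordinates of $z^*$.

Since $\hat z$ lies in the span of the $e_j$, we obtain
$$\|\hat z-z^*\|^2\ge R^2X,\qquad X\sim\mathrm{Beta}\Big(\frac{d-n-2}2,\frac{n+1}2\Big),\qquad\mathbb E\frac1X=\frac{d-3}{d-n-4}\le2.$$
Consequently,
$$\mathbb E\|\nabla\Phi(\hat x)\|=b\,\mathbb E\Big(1+\frac{\ell^2}{\|\hat z-z^*\|^2}\Big)^{-1/2}\ge b\Big(1-\frac{\ell^2}{2R^2}\mathbb E\frac1X\Big)\ge b\Big(1-\frac{\ell^2}{R^2}\Big).$$
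After averaging over the seed, some fixed $z^*$ satisfies this bound. Since $\ell/R=b^2/(C_fL_g\Delta)$, the theorem follows. ∎

## D Proof of Theorem 3

Assumptions 1–3 and 5 are in force. The letter $C$ denotes absolute constants that do not depend on $\delta$ or $\tau_0$, and $\delta$ is taken sufficiently small.

**Lemma 4.** *Run the plain variant with $\beta=40\eta^2\le1/8$ and $a=\eta/(800\kappa^2)$. Put*
$$S_t=a^{-2}\langle g_{t+1}-g_t,x_{t+1}-x_t\rangle,\qquad\Lambda_n=a\sum_{t\le n}\mathbb E[S_t+m_t^2].$$
*Then $\|g_{t+1}-g_t\|\le a\sqrt{S_t}$ and, for $0\le n\le T$,*
$$\mathbb E\Phi(x_{n+1})+\tfrac12\Lambda_n\le\Psi_1+1600\eta^3\sigma^2n,\qquad\mathbb E\|\nabla\Phi(\hat x)\|^2\le\frac{48\Lambda_T}{aT}.$$

*Proof.* Assumption 5 gives $\|g_{t+1}-g_t\|^2\le V_t\le a^2S_t$. Also, $\langle v_t,g_{t+1}-g_t\rangle=-aS_t$. By (8), the inner product in (9) is at most
$$-aS_t+6am_t\sqrt{S_t}\le-\tfrac34aS_t+36am_t^2.$$
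The term with $V_t$ is at most $aS_t/4$, and $\eta/(4\kappa^2)=200a$. This proves the first bound.

Differentiating Assumption 5 gives $\|Jv\|^2\le\langle v,Jv\rangle$ for every Jacobian $J$ and every $v$. This is equivalent to $\|2J-I\|\le1$, which is invariant under transposition. Hence $\|J^\top v\|^2\le\langle v,Jv\rangle$ as well.

Let $J_s=\nabla g(x_t-sav_t)$, so that $S_t=\int_0^1\langle v_t,J_sv_t\rangle\,ds$. Then
$$\int_0^1\|J_s^\top v_t\|^2ds\le S_t,\qquad\|g(x_t-sav_t)-g_t\|\le a\sqrt{S_t}\quad(0\le s\le1).$$
By (8) and Lemma 1,
$$\|\nabla\Phi(x_t-sav_t)\|\le\|J_s^\top v_t\|+4m_t+2\kappa a\sqrt{S_t}.$$
Square, use $2\kappa a\le1$, and average over $s$ and $t$. ∎

Now fix an outer iteration $k$. Associate the point $x=x_k-\kappa r$ with $\omega$, and define
$$D(\omega,\omega')^2=\|\omega-\omega'\|^2+\frac{V(x,x')}\kappa,\qquad N(\omega)^2=\|u-u_k\|^2+\frac{\|y-y_k\|^2+V(x,x_k)}\kappa.$$
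The triangle inequality in $L^2$ gives $|N(\omega)-N(\omega')|\le D(\omega,\omega')$.

**Lemma 5.** *Let $[\,\cdot\,]$ denote the difference of a quantity between $\omega$ and $\omega'$, and let $D=D(\omega,\omega')$. Then*
$$\langle[F],[\omega]\rangle\ge D^2/32,\qquad D\le32\|[F]\|,\qquad\mathbb E\|[\tilde F(\cdot\,;\xi,\zeta)]\|^2\le C\kappa^2D^2.$$

*Proof.* The function $f+\frac12\|u\|^2+\frac1{2\kappa}\|y\|^2$ is convex–concave, so
$$\langle[\nabla_uf],[u]\rangle-\langle[\nabla_yf],[y]\rangle\ge-\|[u]\|^2+\|[y]\|^2/\kappa.$$
Since $[x]=-\kappa[r]$, Assumption 5 gives
$$\langle[R_1],[u]\rangle-\langle[R_2],[y]\rangle+\langle[R_3],[r]\rangle\ge2\|[u]\|^2+\frac{\|[y]\|^2+V(x,x')}\kappa.$$
Moreover, $\|[R_1]+[r]\|\le4\|[u]\|+\|[y]\|$, so
$$-\frac{\langle[R_1],[r]\rangle}{16\kappa}\ge\frac{\|[r]\|^2}{32\kappa}-\|[u]\|^2-\frac{\|[y]\|^2}{16\kappa}.$$
Adding the last two displays proves the first claim. The second follows from Cauchy–Schwarz and $\|[\omega]\|\le D$. By Assumption 1, the left side of the third is at most $C\kappa(\|[u]\|^2+\|[y]\|^2+\|[r]\|^2+V(x,x'))\le C\kappa^2D^2$. ∎

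Let $N_k$ and $\mathcal R_k$ be the values of $N$ and of $\|R_1\|^2+\kappa\|R_2\|^2+\kappa\|R_3\|^2$ at the point returned in iteration $k$. Put
$$\hat{\mathcal E}_k=\|\hat g_k-g_k\|^2+\|(v_k,w_k)-\nabla f(u_k,y_k)\|^2.$$

**Lemma 6.** $\mathbb E\mathcal R_k\le C\delta\,\mathbb EN_k^2+C\kappa\,\mathbb E\hat{\mathcal E}_k$.

*Proof.* Condition on the state at the start of iteration $k$, and let $\tilde F$ be the mean of the sampled operator. Then $\tilde F-F$ is a constant vector of squared norm at most $C\kappa\hat{\mathcal E}_k$. A single sample at $\omega$ has variance at most $C\kappa^2N(\omega)^2$. By Lemma 5, $\tilde F$ is continuous and strongly monotone, so it has a zero $\omega^*$. With $N_*=N(\omega^*)$, we have
$$|N(\omega)-N_*|\le32\|\tilde F(\omega)\|.\tag{11}$$

Consider one round, and put $I_j=\langle F(\omega_{j+1})-F(\omega_j),\omega_{j+1}-\omega_j\rangle$. Lemma 5 gives $I_j\ge\lambda^2\|G_j\|^2/32$ and, conditionally on the past,
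$$\mathbb E\|G_{j+1}\|^2\le\|G_j\|^2-2I_j/\lambda+C\kappa^2I_j\le\|G_j\|^2-I_j/\lambda.$$
Hence $\mathbb E\|G_H\|^2\le\delta\,\mathbb E\|G_0\|^2$ and $\sum_j\mathbb EI_j\le\lambda\,\mathbb E\|G_0\|^2$. The sequence $G_j-\tilde F(\omega_j)$ is a martingale, so
$$\mathbb E\|G_H-\tilde F(\omega_H)\|^2\le C\delta N(\omega_0)^2+C\kappa^2\sum_j\mathbb EI_j\le C\delta\big(N(\omega_0)^2+\mathbb E\|G_0\|^2\big).$$
Also, $\mathbb E\|G_0\|^2\le\|\tilde F(\omega_0)\|^2+C\delta N(\omega_0)^2$. Together with (11), these bounds give
$$\mathbb E\|\tilde F(\omega_H)\|^2\le C\delta\big(\|\tilde F(\omega_0)\|^2+N_*^2\big)\le\tfrac12\|\tilde F(\omega_0)\|^2+C\delta N_*^2.$$

Let $\omega^0$ be the start of the first round. The first component of $\tilde F(\omega^*)=0$ shows that $\|r-v_k\|\le4\|u-u_k\|+\|y-y_k\|$ at $\omega^*$. Therefore $\|\omega^0-\omega^*\|\le CN_*$. Since $D(\omega,\omega')\le2\kappa\|\omega-\omega'\|$, Lemma 5 gives $\|\tilde F(\omega^0)\|^2\le C\kappa^4N_*^2$.

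After all rounds, the returned point $\omega$ thus satisfies $\mathbb E\|\tilde F(\omega)\|^2\le C\delta N_*^2$. By (11) and the smallness of $\delta$, this implies $\mathbb E\|\tilde F(\omega)\|^2\le C\delta\,\mathbb EN_k^2$. Finally, $\mathcal R_k\le2\|F(\omega)\|^2$. ∎

Define
$$Z_k=\kappa\|u_k-g_k\|^2+h(g_k)-f(g_k,y_k),\qquad Q_k=\mathcal R_k+Z_k,$$
$$Y_k(z)=\frac{\|y^*(z)-y_{k+1}\|^2}\kappa+\|z-g_{k+1}\|^2+\|g_{k+1}-g_k\|^2.$$
By Lemma 1, $h(g_{k+1})-f(g_{k+1},y_{k+1})\le\frac\kappa2(\|R_2\|+\|R_3\|)^2\le\mathcal R_k$. In particular, $Z_{k+1}\le2\mathcal R_k$.

**Lemma 7.** *For every $z\in\mathbb R^d$,*
$$h(z)-h(g_{k+1})\ge\langle r_k,z-g_{k+1}\rangle+\tfrac12Y_k(z)-\tfrac32\|z-g_k\|^2-CQ_k,\tag{12}$$
$$\|r_k-\nabla h(z)\|^2\le C\big(\kappa Y_k(z)+Q_k\big).\tag{13}$$

*Proof.* By (7),
$$\nabla_uf(g_{k+1},y_{k+1})=r_k-3(g_{k+1}-g_k)+e,$$
where $\|e\|\le\|R_1\|+4\|R_3\|+3\|u_k-g_k\|\le C\sqrt{Q_k}$. Comparing this with $\nabla h(z)=\nabla_uf(z,y^*(z))$ proves (13).

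Lemma 1 and the smoothness of $f$ give
$$\begin{aligned}h(z)&\ge f(z,y_{k+1})+\tfrac1{2\kappa}\|y^*(z)-y_{k+1}\|^2,\\ f(z,y_{k+1})&\ge h(g_{k+1})-\mathcal R_k+\langle\nabla_uf(g_{k+1},y_{k+1}),z-g_{k+1}\rangle-\tfrac12\|z-g_{k+1}\|^2.\end{aligned}$$
Substitute the formula for the gradient. Then use $\langle e,z-g_{k+1}\rangle\ge-\frac12\|e\|^2-\frac12\|z-g_{k+1}\|^2$ and the identity
$$-2\langle g_{k+1}-g_k,z-g_{k+1}\rangle=\|g_{k+1}-g_k\|^2+\|z-g_{k+1}\|^2-\|z-g_k\|^2.$$
This proves (12). ∎

**Lemma 8.** *For $k$ uniform in $\{1,\dots,K\}$, we have $\mathbb E[\Phi(x_k)-\Phi(x_{k+1})]\le\delta\epsilon^2$ and $\mathbb EQ_k\le C\delta\epsilon^2$.*

*Proof.* The first bound follows by telescoping, since $\Delta\le\delta K\epsilon^2$.

Assumption 5 gives $\langle r_k,g_k-g_{k+1}\rangle\ge V(x_{k+1},x_k)/\kappa$. The triangle inequality and Lemma 1 give
$$N_k^2\le2Y_k(g_k)+V(x_{k+1},x_k)/\kappa+7Q_k.$$
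So (12) with $z=g_k$ implies $N_k^2\le4(\Phi(x_k)-\Phi(x_{k+1}))+CQ_k$. With all sums over $k\le K$,
$$\sum\mathbb EN_k^2\le4\Delta+C\sum\mathbb EQ_k.\tag{14}$$

The point $(x_{k+1},u_{k+1},y_{k+1})$ is fixed before the new batches are drawn. The error decomposition in Lemma 3 therefore gives
$$\mathbb E\hat{\mathcal E}_{k+1}\le(1-\alpha)\mathbb E\hat{\mathcal E}_k+\frac{4\alpha^2\sigma^2+2\kappa\,\mathbb EN_k^2}B,\qquad\mathbb E\hat{\mathcal E}_1\le\frac{2\alpha\sigma^2}B.$$
The parameters satisfy $\kappa\alpha\sigma^2/B\le\delta\epsilon^2$ and $\kappa^2/(\alpha B)\le\delta$. Unrolling yields
$$\kappa\sum\mathbb E\hat{\mathcal E}_k\le4\delta K\epsilon^2+2\delta\sum\mathbb EN_k^2.$$
Moreover, $\sum Q_k\le3\sum\mathcal R_k+Z_1$ and $\mathbb EZ_1\le\Delta+2\delta\epsilon^2$. Lemma 6 and (14) now give
$$\sum\mathbb EQ_k\le C(\Delta+\delta K\epsilon^2)+C\delta\sum\mathbb EQ_k.$$
Absorb the last term and divide by $K$. ∎

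**Proof of Theorem 3.** Mark the iterates of step 3 of Algorithm 2 with primes, and let $S_t,m_t,\Lambda_n$ refer to that run. Expectations include the first phase and the random index $k$. Put
$$z_t=g(x'_t),\qquad\tau=aT,\qquad\bar Y=\max_{t\le T+1}\mathbb EY_k(z_t).$$
Take $\tau_0\le1/4$ and $\sqrt\delta\le\tau_0$, so that $\tau_0\le\tau\le2\tau_0\le1/2$.

The initial potential of this run is at most $\Phi(x_k)+Q_k$, and $\eta^3\sigma^2T\le C\delta\epsilon^2$. Lemmas 4 and 8 give, for $t\le T+1$,
$$\mathbb E[h(z_t)-h(g_{k+1})]+\tfrac12\Lambda_{t-1}\le C\delta\epsilon^2,\qquad\mathbb E\|z_t-g_k\|^2\le\tau\Lambda_T.\tag{15}$$

It remains to bound the linear term in (12). We have
$$x'_t-x_{k+1}=\big(\kappa-a(t-1)\big)r_k+o_t,\qquad o_t=a\sum_{j<t}(r_k-v'_j).$$
Assumption 5, applied to $x'_t$ and $x_{k+1}$, yields
$$\big(\kappa-a(t-1)\big)\langle r_k,z_t-g_{k+1}\rangle\ge\|z_t-g_{k+1}\|^2-\langle o_t,z_t-g_{k+1}\rangle\ge-\tfrac14\|o_t\|^2.$$
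Since $\kappa-a(t-1)\ge\kappa/2$, we get $\langle r_k,z_t-g_{k+1}\rangle\ge-\|o_t\|^2/\kappa$. This factor $1/\kappa$, which comes from the long step, cancels the factor $\kappa$ in (13). Indeed, Cauchy–Schwarz, (8), (13) and Lemma 8 give
$$\frac{\mathbb E\|o_t\|^2}\kappa\le C\tau a\sum_{j\le T}\mathbb E\big[Y_k(z_j)+Q_k+m_j^2\big]\le C\big(\tau^2\bar Y+\tau\Lambda_T+\delta\epsilon^2\big).\tag{16}$$

Apply (12) at $z=z_t$ and insert (15) and (16). For an absolute constant $C_1\ge1$ and every $t\le T+1$,
$$\mathbb EY_k(z_t)+\Lambda_{t-1}\le C_1\big(\tau^2\bar Y+\tau\Lambda_T+\delta\epsilon^2\big).$$
Both $\bar Y$ and $\Lambda_T$ are therefore bounded by the right side. Fix $\tau_0=1/(8C_1)$. Adding the two bounds and absorbing gives $\bar Y+\Lambda_T\le4C_1\delta\epsilon^2$. By Lemma 4,
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\frac{192\,C_1\delta}{\tau_0}\,\epsilon^2\le\epsilon^2$$
once $\delta$ is a small enough absolute constant.

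Finally, we count samples. Step 1 uses $O(\kappa^2+\kappa\sigma^2/\epsilon^2)$. Each of the $K$ iterations uses $O(\kappa^2\log(2\kappa))$ in its rounds and $O(\kappa^2+\kappa^{3/2}\sigma/\epsilon)$ for the estimators. Step 3 uses $O(\kappa^2+\kappa^3\sigma/\epsilon+\kappa^2\sigma^2/\epsilon^2)$. Each sample is evaluated at no more than two points, because the anchor terms cancel in the differences of $\tilde F$. Summing gives the stated bound. ∎
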